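# LINEAR A PRIORI ESTIMATES AND SUPERLINEAR GROWTH FOR THE TWO-DIMENSIONAL STATIONARY NAVIER–STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Navier–Stokes system with no-slip condition in a bounded plane domain of class $C^2$. For $1<p,q<\infty$, we prove that the $W^{1,p}$ norm of the velocity is bounded linearly by the $W^{-1,q}$ norm of the force if and only if $p\le 2\le q$, that is, exactly when the bound follows from the energy inequality. In every other case we construct smooth, compactly supported solutions that violate the bound by a positive power. We also characterize the linear estimates between rearrangement invariant norms, provided that the space of stresses contains $L^q$ for some finite $q$. Polynomial upper bounds for $p=q$ complement the examples.

**Key words.** Navier–Stokes equations, singular forces, a priori estimates, counterexamples, stationary Euler flows

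**AMS subject classifications.** 35Q30, 35B45, 35Q31, 49J20

## 1. Introduction

This paper is concerned with the estimate

$$
(\mathrm E)\qquad \|y\|_{W_0^{1,p}(\Omega)}\le C\|f\|_{W^{-1,q}(\Omega)}
$$

for solutions of

$$
-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

The bounded $C^2$ domain $\Omega\subset\mathbb R^2$ and the viscosity $\nu>0$ are fixed, and $1<p,q<\infty$. The energy inequality gives (E) for $p\le2\le q$. For the Stokes system, (E) holds whenever $p\le q$.

Solutions of (1.1) with $f\in W^{-1,p}(\Omega)$ exist by [15], [19]. In their work on measure valued controls, Casas and Kunisch [6, Theorem 2.3] proved that

$$
\|y\|_{W_0^{1,p}}\le C\|f\|_{W^{-1,p}}\big(1+\|f\|_{W^{-1,p}}\big)\quad\text{if }p>2, \tag{1.2}
$$

$$
\|y\|_{W_0^{1,p}}\le C\|f\|_{W^{-1,p}}\big(1+\|y\|_{L^4}\big)\quad\text{if }4/3\le p<2. \tag{1.3}
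$$

The last factor in (1.3) is the reason why their existence proof uses a cost that is coercive in the state. Since the convection term does no work, one may ask whether the factors in parentheses can be removed. We show that neither can. By a *test solution* we mean a solution of (1.1) in which $y$, $\mathfrak p$, and $f$ belong to $C_c^\infty(\Omega)$.

**THEOREM 1.1.** *There is an absolute constant $c_0\in(0,1)$ with the following properties.*

1. *If $1<q<2$, there are test solutions with $\|y_k\|_{L^1}\to\infty$, $\|y_k\|_{L^\infty}\le C\|y_k\|_{L^1}$, and*
$$\|f_k\|_{W^{-1,q}}\le C\|y_k\|_{L^1}^{\,1-c_0(2-q)}.$$
2. *If $2<p<\infty$ and $2\le q<\infty$, there are test solutions with $\|\nabla y_k\|_{L^p}\to\infty$ and*
$$\|f_k\|_{W^{-1,q}}^{\,1+c_0(p-2)/(pq)}\le C\|\nabla y_k\|_{L^p}.$$

*Hence, for $1<p,q<\infty$, (E) holds for all test solutions if and only if $p\le2\le q$.*

In particular, the last factor in (1.3) cannot even be replaced by $(1+\|y\|_{L^\infty})^\theta$ with $\theta<c_0(2-p)$. Part 2 excludes a linear higher integrability estimate of Meyers type [18], however close $p$ is to 2 and however large the finite exponent $q$ is.

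The threshold is also sharp in finer scales. Let $X$ and $Z$ be rearrangement invariant Banach function spaces on $(0,1)$ in the sense of [3]. They are transferred to $\Omega$, with normalized measure, by decreasing rearrangement.

**THEOREM 1.2.** *Assume that $L^q\subset X$ for some $q<\infty$. The estimate $\|\nabla y\|_Z\le C\|S\|_X$ holds for all test solutions and all $S$ with $f=\operatorname{div}S$ if and only if $X\subset L^2\subset Z$.*

We know of no earlier example in which (E) fails for a pair $p\le q$. The closest negative results that we know concern velocities of critical or lower regularity. These are the unforced solutions in $L^{2-\varepsilon}$ on the torus [2] and the nonunique solutions in $L^2(\mathbb R^2)$ [10]. The spaces in (E) are subcritical. In the positive direction, the plane Navier–Stokes structure is known to improve certain Sobolev bounds for velocity averages; see [13], [16].

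Both examples consist of a stationary Euler flow and of waves whose crests follow its streamlines. The waves exchange energy with the flow where the speed varies along a streamline. In the first example, waves forced on a small set drive the whole flow. In the second, the flow feeds waves that accumulate near a degenerate saddle point. The wave ansatz is that of geometric optics [17]. The use of the mean stress of concentrated oscillations comes from convex integration [4], [7], but we perform no iteration.

Nonradial Euler flows with compact support were constructed in [8], [9], [12]. We need in addition a saddle of prescribed order and a solvable linearization, so we give a separate construction. It starts from a classical equilibrium of two vortex polygons [1] and desingularizes it by the implicit function theorem, in the spirit of [14].

Section 2 contains upper bounds. The Euler flow is built in section 3, the waves are added in section 4, and the two theorems are proved in section 5. We use the following conventions.

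- We identify $\mathbb R^2$ with $\mathbb C$, denote the unit disk by $\mathbb D$, and assume $0\in\Omega$.
- $x^\perp=(-x_2,x_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, $\partial_\theta=x^\perp\cdot\nabla$, and $(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}$.
- $\mathcal Nw=\frac1{2\pi}\log|\cdot|*w$, and $\|\cdot\|_p$ is the $L^p$ norm.
- $C$ and $c$ may depend on $\Omega$, $\nu$, the function spaces, and the Euler flow. The exponents $M$ and $M'$ are absolute. All of them may change from line to line.

## 2. Upper bounds for the state equation

Let $\gamma(p)$ be the infimum of the numbers $\gamma$ such that all solutions $y\in W_0^{1,p}(\Omega)$ of (1.1) satisfy
$$\|y\|_{W_0^{1,p}}\le C(1+\|f\|_{W^{-1,p}})^\gamma.$$
As in [6], the convection term is understood as $\operatorname{div}(y\otimes y)$.

**THEOREM 2.1.** *For $1<p<\infty$,*
$$1+c_0\frac{|p-2|}{p^2}\le\gamma(p)\le\max\Big\{\frac{p'}2,\frac2{p'}\Big\}.$$

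*Proof.* The lower bound is Theorem 1.1 with $q=p$. For the upper bound we scale to $\nu=1$ and write $f=\operatorname{div}S$ with $\|S\|_p\le B:=C(1+\|f\|_{W^{-1,p}})$. We use the $W^{1,r}$ and $W^{2,r}$ estimates for the Stokes system [11, Theorem IV.6.1].

*Case $p<2$.* We split the data as in [5]. Fix $1<r<p$ and a small $\delta>0$, and put $t=2r/(2-r)>2$. Define $\Lambda$ by $B^p\Lambda^{r-p}=\delta^r$, and set $S_1=S1_{\{|S|>\Lambda\}}$ and $S_2=S-S_1$. Then
$$\|S_1\|_r\le\delta,\qquad \|S_2\|_2^2\le B^p\Lambda^{2-p}=CB^{p(2-r)/(p-r)}.$$
Since $W_0^{1,r}\subset L^t\subset L^{2r}$, the contraction principle gives a solution $y_1$ with force $\operatorname{div}S_1$ and $\|y_1\|_{W_0^{1,r}}\le C\delta$. The difference $z=y-y_1$ solves the Stokes system with force $\operatorname{div}(S_2-z\otimes y-y_1\otimes z)$.

If $z\in L^a$ with $a\ge t$ and $1/a+1/t>1/2$, the Stokes estimate and the Sobolev embedding lower $1/a$ by $1/2-1/t$. After finitely many steps $z\in H_0^1$. Testing with $z$ gives $\|\nabla z\|_2\le\|S_2\|_2+C\delta\|\nabla z\|_2$, and so $\|\nabla z\|_2\le2\|S_2\|_2$.

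It remains to bound $y_1$ in $W_0^{1,p}$. We have $\|w\otimes y_1\|_p\le C\|y_1\|_2\|w\|_{W_0^{1,p}}$, and likewise with $r$ in place of $p$. Thus the linear problem with drift $y_1$ is uniquely solvable in both spaces for small $\delta$, and $\|y_1\|_{W_0^{1,p}}\le CB$. Letting $r\to1$ gives $\gamma(p)\le p'/2$.

*Case $p>2$.* Let $z$ be the difference between $y$ and the Stokes solution, and fix $2<r<p$. The energy inequality yields
$$\|\nabla z\|_2\le CB,\qquad \|z\|_{W^{2,r}}\le C\|(y\cdot\nabla)y\|_r\le CB\|\nabla y\|_p.$$
By the Gagliardo–Nirenberg inequality, $\|\nabla y\|_p\le CB(1+\|\nabla y\|_p^\theta)$ with $\theta=(1/2-1/p)/(1-1/r)$. Finally, $1/(1-\theta)\to2/p'$ as $r\to p$. □

*Remark 2.2.* Thus $\gamma(p)-1$ is comparable to $|p-2|$ near $p=2$. We do not determine the exact value of $\gamma(p)$ for $p\neq2$.

## 3. Construction of an Euler flow and analysis of its linearization

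Fix an integer $m\ge3$. *Symmetric* means invariant under the rotation by $2\pi/m$. A *first integral* of a field $Y$ is a smooth function $g$ with $Y\cdot\nabla g=0$.

**THEOREM 3.1.** *There are a smooth simply connected domain $D$ with $0\in D\Subset\Omega$ and a function $\psi\in C^\infty(\bar D)$, both symmetric, such that $Y=\nabla^\perp\psi$ and $\omega=\Delta\psi$ have the following properties.*

1. *$\psi=|\nabla\psi|=0$ on $\partial D$, $\omega=1$ near $\partial D$, and $\partial D$ is not a circle.*
2. *$\nabla\omega=V\nabla\psi$, where $V$ is a first integral supported in the interior of a symmetric set $\mathcal A\subset D$. This set is a finite disjoint union of compact annuli foliated by closed streamlines, on each of which $|Y|$ is positive and not constant.*
3. *Near the origin, $\psi=\psi(0)+\operatorname{Im}W$, where $W$ is holomorphic and has a zero of order exactly $m$ at $0$.*
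4. *For every symmetric $h\in C_c^\infty(D)$ with $\int h\,\partial_\theta\psi=0$, there is $\chi\in C^2(\bar D)$ such that $\chi=0$ on $\partial D$, $\|\chi\|_{C^2}\le C\|h\|_{C^1}$, and $\Delta\chi-V\chi-h$ is a first integral.*

The flow consists of $2m$ small vortex cores inside a ring that brings the velocity to zero. We first fix two radial profiles.

For the cores, take a smooth radial $w_0\ge0$ that is supported in $\{r\le1/2\}$, is a positive constant near $0$, and has integral $2\pi$. Then $\phi_0=\mathcal Nw_0$ satisfies $\phi_0'>0$ for $r>0$. Hence $w_0=G(\phi_0)$ with $G$ smooth, constant near and below $\phi_0(0)$, and zero above $\log\frac12$.

For the ring, take a smooth radial $v_0$ on $0<r\le1$ with $v_0(1)=0$ and $v_0'>0$ on $(0,1)$. We require $v_0'=1/r$ for $r\le1/2$ and $v_0'=(1-r^2)/(2r)$ near $r=1$. Then $\Delta v_0=F(v_0)$ with $F$ smooth, zero below $v_0(1/2)$, and equal to $-1$ near and above $0$.

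**LEMMA 3.2.** *Let $(u,V_0)$ be $(\phi_0',G'(\phi_0))$ or $(v_0',F'(v_0))$, and let $l\ge2$. Suppose that*
$$\chi''+\chi'/r-l^2\chi/r^2=V_0\chi$$
*on an open interval where $u>0$, and that one of the following conditions holds at each endpoint:*

- *the endpoint is $0$ or $\infty$, and $\chi$ is bounded near it;*
- *$u=\chi=0$;*
- *$u>0$ and $u\chi'=u'\chi$.*

*Then $\chi=0$.*

*Proof.* The function $u$ solves the same equation with $l=1$. Therefore $\mathcal E=r\chi(\chi'-\chi u'/u)$ satisfies
$$\mathcal E'=r(\chi'-\chi u'/u)^2+(l^2-1)\chi^2/r.$$
Near $0$ and $\infty$ we have $V_0=0$, so a bounded solution is a multiple of $r^{l}$ or $r^{-l}$, respectively. Each endpoint condition thus implies $\mathcal E\to0$. □

*Proof of Theorem 3.1.*

*Step 1. The equations.* We work in $\mathbb D$ with an unknown conformal factor $e^H$. The parameters are $\varepsilon\in\mathbb R$, $b\in\mathbb C$, and $\kappa\in\mathbb R$. Put $(b_1,\kappa_1)=(1,1)$ and $(b_2,\kappa_2)=(b,\kappa)$. The parameters vary near $(0,b_*,\kappa_*)$, where
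$$(m-1)(1+\kappa_*^2)+2m\kappa_*=0,\qquad -1<\kappa_*<0,\qquad b_*^m=-\kappa_*^2. \tag{3.1}$$
The quadratic equation has a simple root in this interval.

Fix $\alpha\in(0,1)$. The unknowns are:

- functions $\phi_1,\phi_2\in C^1(\bar{\mathbb D})$ and affine functions $\ell_1,\ell_2$;
- a symmetric $s\in C^{4,\alpha}(\bar{\mathbb D})$ that is harmonic in $\{|\zeta|<1/4\}$;
- a symmetric harmonic $H\in C^{2,\alpha}(\bar{\mathbb D})$ with $H(0)=0$, and a number $\mu>0$.

Define, with $w_j$ extended by zero outside $\mathbb D$,
$$w_j(\xi)=e^{H(\varepsilon b_j+\varepsilon^2\xi)}G(\phi_j(\xi)),$$
$$v(\zeta)=s(\zeta)+\sum_{j=1}^2\frac{\kappa_j}{2\pi}\int\log\big|\zeta^m-(\varepsilon b_j+\varepsilon^2\xi)^m\big|\,w_j(\xi)\,d\xi,$$
$$\Psi_j(x)=s(\varepsilon x)+\sum_{(i,\varrho)\ne(j,1)}\frac{\kappa_i}{2\pi}\int\log|x-\varrho(b_i+\varepsilon\xi)|\,w_i(\xi)\,d\xi.$$
In the last sum $i\in\{1,2\}$ and $\varrho^m=1$. The quotient
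$$e_j(\xi)=\frac{\Psi_j(b_j+\varepsilon\xi)-\Psi_j(b_j)}{\varepsilon\kappa_j}$$
extends smoothly to $\varepsilon=0$, where it equals $\kappa_j^{-1}\nabla\Psi_j(b_j)\cdot\xi$. We impose
$$\phi_j=\mathcal Nw_j+\varepsilon e_j+\ell_j,\qquad \phi_j(0)=\phi_0(0),\qquad\nabla\phi_j(0)=0, \tag{3.2}$$
$$\Delta s=\mu e^HF(v/\mu)1_{\{|\zeta|>1/4\}},\qquad v=\partial_rv=0\ \text{ on }\partial\mathbb D. \tag{3.3}$$
For $\varepsilon=0$ a solution is
$$\phi_j=\phi_0,\quad \ell_j=0,\quad H=0,\quad \mu=m(1+\kappa),\quad s=\mu(v_0-\log r).$$
Near it, $F(v/\mu)$ vanishes near $|\zeta|=1/4$, and $G(\phi_j)$ has compact support in $\mathbb D$. The functions $s$ and $H$ are evaluated at moving points only where they are harmonic. Hence the equations depend smoothly on the unknowns and parameters.

*Step 2. Solution of (3.2)–(3.3).* At $\varepsilon=0$, equation (3.2) does not contain $(s,H,\mu)$. It is enough to invert the diagonal blocks of the linearization.

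The block of (3.2) is Fredholm of index zero. A kernel element satisfies $\dot\phi=\mathcal N(G'(\phi_0)\dot\phi)+\dot\ell$, so it extends to a solution of $\Delta\dot\phi=G'(\phi_0)\dot\phi$ in the plane. Its Fourier modes $0$ and $1$ vanish because $\dot\phi(0)=0$ and $\nabla\dot\phi(0)=0$. The other modes are bounded at infinity and vanish by Lemma 3.2. Thus $\dot\phi=0$ and $\dot\ell=0$.

The block of (3.3) is
$$(\dot s,\dot H,\dot\mu)\mapsto\big(\Delta\dot s-F'(v_0)(\dot s-\dot\mu v_0)-F(v_0)\hat H,\ \dot s|_{\partial\mathbb D},\ \partial_r\dot s|_{\partial\mathbb D}\big),$$
where $\hat H=\mu\dot H+\dot\mu$ is an arbitrary symmetric harmonic function. The first component vanishes on $\{|\zeta|<1/4\}$ exactly when $\dot s$ is harmonic there. We may therefore drop this restriction on both sides.

Since $F(v_0)=-1$ near $\partial\mathbb D$, the block is a compact perturbation of
$$(\dot s,\hat H)\mapsto(\Delta\dot s+\hat H,\ \dot s|_{\partial\mathbb D},\ \partial_r\dot s|_{\partial\mathbb D}).$$
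This map is an isomorphism onto the symmetric elements of $C^{2,\alpha}(\bar{\mathbb D})\times C^{4,\alpha}(\partial\mathbb D)\times C^{3,\alpha}(\partial\mathbb D)$, by the Schauder theory of the Dirichlet problem for $\Delta^2$.

For a kernel element, $\dot v=(\dot s-\dot\mu v_0)/\mu$ has zero Cauchy data on $\partial\mathbb D$ and solves
$$\Delta\dot v=F'(v_0)\dot v+F(v_0)\dot H\quad\text{in }\mathbb D\setminus\{0\}. \tag{3.4}$$
Its mode $0$ vanishes by uniqueness for ordinary differential equations. As $v_0$ is unbounded, $\dot\mu=0$.

Next consider a mode $\dot v_l(r)\cos l\theta$ with $l\ge m$, and write the corresponding mode of $\dot H$ as $2(l+1)ar^l\cos l\theta$. Differentiating $v_0(\zeta+ta\zeta^{l+1})$ at $t=0$ shows that $ar^{l+1}v_0'\cos l\theta$ solves (3.4) for this mode. Lemma 3.2 gives $\dot v_l=ar^{l+1}v_0'$. Then $0=\dot v_l'(1)=-a$. Sine modes are identical, so the block is invertible.

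The implicit function theorem now solves (3.2)–(3.3) smoothly in $(\varepsilon,b,\kappa)$.

*Step 3. Elimination of $\nabla\ell_j$.* Symmetry gives $\nabla H(0)=0$. Differentiating (3.2) at $\varepsilon=0$, where $e_j$ is linear, we get $\partial_\varepsilon\phi_j=0$ and $\partial_\varepsilon\ell_j=-e_j$. After division by $\varepsilon$, the three real equations
$$\nabla\ell_1=0,\qquad b\cdot\nabla\ell_2=0 \tag{3.5}$$
therefore reduce at $\varepsilon=0$ to $\nabla\Psi_1(1)=0$ and $b\cdot\nabla\Psi_2(b)=0$. At $\varepsilon=0$, up to a constant,
$$\Psi_j(x)=\log|x^m-1|+\kappa\log|x^m-b^m|-\kappa_j\log|x-b_j|.$$
The reduced equations are thus $P_1=0$ and $\operatorname{Re}P_2=0$, where
$$P_1=\frac{m-1}2+\frac{m\kappa}{1-b^m},\qquad P_2=\kappa\frac{m-1}2-\frac{mb^m}{1-b^m}.$$
We have $P_1+\kappa P_2=\frac{m-1}2(1+\kappa^2)+m\kappa$ and $\partial_bP_1\ne0$. So (3.1) is a nondegenerate zero, and (3.5) determines $(b,\kappa)$ for small $\varepsilon>0$.

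Let $\Phi$ be holomorphic with $|\Phi'|^2=e^H$, $\Phi(0)=0$, and $\Phi'(0)=1$. It is close to the identity in $C^3$, hence injective, and it commutes with the rotation by $2\pi/m$. Set $D=\Phi(\mathbb D)$ and $\psi=v\circ\Phi^{-1}$.

In the ring $\Phi(\{|\zeta|>1/4\})$ we have $\omega=\mu F(\psi/\mu)$. In the core $\zeta=\varepsilon b_j+\varepsilon^2\xi$, $\xi\in\mathbb D$, and in its rotated copies,
$$\psi=\kappa_j(\phi_j-\ell_j)+\text{const},\qquad \omega=\varepsilon^{-4}\kappa_jG(\phi_j). \tag{3.6}$$
Elsewhere $\omega=0$. Interior smoothness follows by elliptic regularity. Near $\partial\mathbb D$ we have $\Delta v=-\mu e^H$, hence $\Delta^2v=|\nabla\Delta v|^2/\Delta v$. Schauder estimates then give smoothness of $v$, $H$, and $\Phi$ up to the boundary.

The boundary conditions imply $\int_D\omega\,\partial_\theta\psi=0$. Since $\partial_\theta\psi=-x\cdot Y$, this means $\int_D|x|^2Y\cdot\nabla\omega=0$. Only the cores with $j=2$ contribute. By (3.6) and an integration by parts,
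$$\nabla^\perp\ell_2\cdot\int_{\mathbb D} G(\phi_2)\,\nabla_\xi|\Phi(\varepsilon b+\varepsilon^2\xi)|^2\,d\xi=0.$$
The integral equals $4\pi\varepsilon^3(b+o(1))$. Together with (3.5), this forces $\nabla\ell_2=0$.

Consequently $\nabla\omega=V\nabla\psi$, where $V=F'(\psi/\mu)$ in the ring, $V=\varepsilon^{-4}G'(\phi_j)$ in the cores, and $V=0$ elsewhere.

*Step 4. Geometry of the streamlines.* Near $x=0$, the harmonic function $v(\varepsilon x)-v(0)$ converges to
$$\log|1-x^m|+\kappa_*\log|1+x^m/\kappa_*^2|=(\kappa_*^{-1}-1)\operatorname{Re}x^m+O(|x|^{2m}).$$
This gives property 3.

For any $x_0$, the function $k=(x-x_0)^\perp\cdot\nabla\psi$ solves $\Delta k=Vk$ in $D$. By property 3 it is not identically zero. By unique continuation it vanishes on no open set. In particular $\partial D$ is not a circle, because the Cauchy data would then make $\psi$ radial near $\partial D$.

Choose compact intervals of radii in $(0,1)$ and $(1/4,1)$ whose interiors contain the supports of $G'(\phi_0)$ and $F'(v_0)$, respectively. Let $\mathcal A$ be formed by the level curves of $\phi_j$ and $v/\mu$ at the corresponding values of $\phi_0$ and $v_0$.

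Suppose that, along a sequence $\varepsilon\to0$, $|Y|$ is constant on one such curve $\Sigma$. If $\Sigma$ lies in a core, let $O$ be its interior and take $x_0=\Phi(\varepsilon b_j)$. If it lies in the ring, let $O$ be the region between $\Sigma$ and $\partial D$ and take $x_0=0$; then $k=0$ on $\partial D$.

Let $\mathbf n$ be the unit normal to $\Sigma$. Constant speed means $\nabla^2\psi\nabla\psi=\psi_{\mathbf{nn}}\nabla\psi$ on $\Sigma$. Therefore
$$\psi_{\mathbf n}\,\partial_{\mathbf n}k=\psi_{\mathbf{nn}}\,k\quad\text{on }\Sigma.$$
Rescale by $\varepsilon^{-2}$ about $x_0$ in the core case, and normalize $k$ in $L^2(O)$. The equation, the boundary conditions, and the trace inequality give a uniform $H^1$ bound. A subsequence converges to a nonzero solution of $\Delta k=V_0k$ on a disk or annulus, with $u\,\partial_rk=u'k$ on the limit of $\Sigma$. In the ring case, also $k=0$ at $r=1$.

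The limit has no mode $0$, because $k$ has mean zero on circles about $x_0$. It has no mode $1$ either: in the ring it is symmetric, and in a core $\nabla\psi(x_0)=0$ implies $\nabla k(x_0)=0$. This contradicts Lemma 3.2. Property 2 follows, and we now fix a small $\varepsilon>0$.

*Step 5. The linearized equation.* Let $h\in C_c^\infty(D)$ be symmetric. In the definitions of $v$ and $\Psi_j$, replace $s$ by $s+t\mathcal N(|\Phi'|^2h\circ\Phi)$, with the map $\Phi$ just constructed. By Steps 2 and 3, the system (3.2), (3.3), (3.5) has an invertible linearization at $t=0$. It therefore has a differentiable curve of solutions, with corresponding $v_t$ and $\Phi_t$.

The number $\frac d{dt}(b^\perp\cdot\nabla\ell_2)|_{t=0}$ depends linearly on $h$. Suppose that it vanishes, so that $\nabla\ell_j=o(t)$. Then $\chi=\partial_t(v_t\circ\Phi_t^{-1})|_{t=0}$ is continuous on $\bar D$ and vanishes on $\partial D$. Differentiating the formulas for the vorticity gives
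$$\Delta\chi-V\chi-h\in\mathcal G. \tag{3.7}$$
Here $\mathcal G$ is the finite-dimensional space of symmetric first integrals spanned by $F(\psi/\mu)$ and $\psi F'(\psi/\mu)$ in the ring, and by $G(\phi_j)$, $G'(\phi_j)$, and $\phi_jG'(\phi_j)$ in the cores. Thus (3.7) is solvable, with zero boundary values, for all $h$ in a subspace of codimension at most one.

On the other hand, $\partial_\theta\psi=-\frac12Y\cdot\nabla|x|^2$ is orthogonal to $\mathcal G$. It also vanishes on $\partial D$ and lies in the kernel of $\Delta-V$. Hence (3.7) implies $\int h\,\partial_\theta\psi=0$. This condition has codimension exactly one, so it is also sufficient.

The map $(\chi,g)\mapsto\Delta\chi-V\chi-g$, defined for $\chi\in C^{2,\alpha}(\bar D)$ with zero trace and $g\in\mathcal G$, is Fredholm into $C^\alpha(\bar D)$. Its range is closed, which gives the bound in property 4.

Finally, a dilation and a multiplication of $\psi$ by a constant give $D\Subset\Omega$ and $\omega=1$ near $\partial D$. □

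## 4. Oscillatory perturbations of the Euler flow

We extend $Y$ by zero to a Lipschitz field on the plane. Let $X$ be as in Theorem 1.2. For $n\ge1$ put
$$\mathcal R_n(y)=-\Delta y+n^2\operatorname{div}(y\otimes y),$$
$$[f]_X=\inf\{\|S\|_X:\ S\in L^\infty(\Omega),\ f-\operatorname{div}S\text{ is a gradient in }\Omega\}.$$

**LEMMA 4.1.** *Let $y$ be Lipschitz, solenoidal, and supported in $\bar D$, and let $\delta>0$. For every sufficiently fine mollification $y'$ of $y$, the field $\nu n^2y'$ is the velocity of a test solution with force $\operatorname{div}S'$, where*
$$\|S'\|_X\le\nu^2n^2\big([\mathcal R_n(y)]_X+\delta\big).$$

*Proof.* Write $\mathcal R_n(y)+\nabla\pi=\operatorname{div}S$ with $\|S\|_X\le[\mathcal R_n(y)]_X+\delta/2$. Since $\nabla\pi\in W^{-1,q}$, we have $\pi\in L^q$. Approximate $\pi$ in $L^q\subset X$ by $\pi'\in C_c^\infty(\Omega)$. The pressure $\nu^2n^2\pi'$ and the stress
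$$S'=\nu^2n^2\big(S-\nabla(y'-y)+n^2(y'\otimes y'-y\otimes y)+(\pi'-\pi)I\big)$$
have the required properties. □

We will use two elementary bounds. First, integration in $x_1$ gives $[f]_X\le C\|f\|_\infty$. Second, let $U$ be a $C^1$ field with compact support in $\{Y\neq0\}$, and set $\hat U=|Y|^{-2}U\otimes\nabla\psi$. For $\Theta\in C^1(\mathbb R)$,
$$\Theta'(\psi)U=\operatorname{div}(\Theta(\psi)\hat U)-\Theta(\psi)\operatorname{div}\hat U,\qquad [\Theta'(\psi)U]_X\le C\|\Theta\|_\infty\|\hat U\|_{C^1}. \tag{4.1}$$

**PROPOSITION 4.2.** *Let $A,h\in C_c^\infty(D)$ be symmetric. Let $K\ge1$ satisfy $\|A\|_{C^4}+\|h\|_{C^1}\le K$ and $|Y|\ge1/K$ on $\operatorname{supp}A$. Define*
$$E=A+\frac{Y\cdot\nabla A}{|Y|^2},\qquad \tau=\int h\,\partial_\theta\psi,\qquad \mathcal M=-\Delta Y+\operatorname{div}\Big(\frac{A^2}{2|Y|^4}Y\otimes Y\Big)-h\nabla\psi.$$
*For every $n\ge1$ there is a Lipschitz solenoidal field $y$, supported in $\bar D$, such that*
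$$[\mathcal R_n(y)]_X\le[\mathcal M]_X+\|E\|_X+C|\tau|+CK^M/n, \tag{4.2}$$
$$\|y-Y\|_\infty+\|\operatorname{curl}(y-Y)+A\cos n\psi\|_\infty\le CK^M/n. \tag{4.3}$$

*Proof.* Put $Lz=\operatorname{div}(Y\otimes z+z\otimes Y)$. A continuous curl-free field on $\bar D$ that vanishes on $\partial D$ extends by zero to a gradient in the plane. This applies to $\operatorname{div}(Y\otimes Y)$.

*Step 1. The mean corrector.* Fix a symmetric $h_0\in C_c^\infty(D)$ with $\int h_0\,\partial_\theta\psi=1$. Apply property 4 of Theorem 3.1 to $h-\tau h_0$, and let $z=1_D\nabla^\perp\chi$. In $D$,
$$\operatorname{curl}\big(Lz+(h-\tau h_0)\nabla\psi\big)=Y\cdot\nabla(\Delta\chi-V\chi-h+\tau h_0)=0.$$
On $\partial D$ the field $Y$ vanishes and $z$ is tangential. Hence $Y\otimes z$ has no jump there, and $Lz=0$ on $\partial D$. It follows that $[Lz+h\nabla\psi]_X\le C|\tau|$.

Cutting off $\chi$ at distance of order $1/n$ from $\partial D$ produces a compactly supported solenoidal field $z_n$ with
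$$|z_n|\le CK,\qquad|\nabla z_n|\le CKn,\qquad|Y|\,|z_n-z|\le CK/n.$$

*Step 2. The wave.* Put $B=A/|Y|^2$ and
$$w=n^{-2}\nabla^\perp(B\cos n\psi)=-n^{-1}B\sin(n\psi)\,Y+n^{-2}\cos(n\psi)\nabla^\perp B.$$
We take $y=Y+w+n^{-2}z_n$. Then (4.3) follows by differentiation. Up to a gradient and the divergence of a tensor bounded by $CK^M/n$,
$$\mathcal R_n(y)=-\Delta Y+Lz+(-\Delta w+n^2Lw)+\operatorname{div}\big(B^2\sin^2(n\psi)\,Y\otimes Y\big).$$

Call a term *negligible* if it has the form $U\cos jn\psi$ or $U\sin jn\psi$, where $j\in\{1,2\}$, $\operatorname{supp}U\subset\operatorname{supp}A$, and $\|U\|_{C^1}\le CK^M$. By (4.1), such a term contributes at most $CK^M/n$ to (4.2).

Since $Y\cdot\nabla\psi=0$, the quadratic term equals
$$\tfrac12(1-\cos2n\psi)\operatorname{div}(B^2Y\otimes Y).$$
Its mean part appears in $\mathcal M$, and the rest is negligible. Modulo negligible terms,
$$-\Delta w+n^2Lw=-n\sin(n\psi)\big(B|Y|^2Y+(Y\cdot\nabla B)Y+2B(Y\cdot\nabla)Y\big).$$
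Taking the scalar product with $Y$ shows that the field in parentheses is $EY+\beta\nabla\psi$ for a function $\beta$ with $\|\beta\|_{C^2}\le CK^M$.

The term $-n\sin(n\psi)\beta\nabla\psi$ is $\nabla(\beta\cos n\psi)$ plus a negligible term. By the identity in (4.1), the term $-n\sin(n\psi)EY$ is
$$\operatorname{div}\big(E\cos(n\psi)\,|Y|^{-2}Y\otimes\nabla\psi\big)$$
plus a negligible term. This last tensor is bounded pointwise by $|E|$, which proves (4.2). □

## 5. Failure of the linear estimate

In both constructions we use the identity
$$Y\cdot\operatorname{div}(\sigma Y\otimes Y)=Y\cdot\nabla(\sigma|Y|^2)-\tfrac12\sigma Q,\qquad Q:=Y\cdot\nabla|Y|^2. \tag{5.1}$$
We also use that $\int x^\perp\cdot\operatorname{div}(\sigma Y\otimes Y)=0$ for compactly supported $\sigma$.

### 5.1. Concentration in the forcing

Here $m=3$. We choose the waves so that their mean stress balances the viscous force $-\Delta Y$.

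**PROPOSITION 5.1.** *Let $\eta>0$ be small, let $N,n\ge1$, and let $g\in C_c^\infty(0,1)$ satisfy $\|g\|_2=1$. Put $\epsilon=(\eta^{-1}N\|g\|_{C^4})^M/n$. There is a Lipschitz solenoidal field $y$, supported in $\bar D$, such that $\|y-Y\|_\infty\le C\epsilon$ and*
$$[\mathcal R_n(y)]_X\le C\Big(\|1_{(0,\sqrt\eta)}\|_X+\sqrt\eta+\eta^{-M}\big(\|g\|_X+N^{-1}\big)+\epsilon\Big). \tag{5.2}$$

*Proof. Step 1. Streamlines near $\partial D$.* Let $d$ be the distance to $\partial D$ and $\varkappa$ the curvature at the nearest boundary point. In a thin collar, the equation $\Delta\psi=1$ and the Cauchy data give $\psi=d^2/2+\varkappa d^3/6+O(d^4)$. Hence
$$|Y|^2=2\psi+\tfrac23\varkappa(2\psi)^{3/2}+O(\psi^2).$$
Consider the streamlines of the collar with $\eta/2\le\psi\le4\eta$. Their periods are of order $\eta^{-1/2}$. Since $\varkappa$ is not constant, $|Y|^2$ oscillates by at least $c\eta^{3/2}$ on each of them.

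Let $\mathcal A_\eta$ be the union of these streamlines and $\mathcal A$, and let $\langle\cdot\rangle$ denote the time average over a closed streamline. Using property 2 on $\mathcal A$, we obtain
$$\langle Q\rangle=0,\qquad\langle Q^2\rangle\ge c\eta^4\quad\text{on }\mathcal A_\eta. \tag{5.3}$$

*Step 2. The mean stress.* Fix a smooth $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. Let $\omega_\eta=\vartheta(\psi/\eta)$ in the collar and $\omega_\eta=\omega$ in the rest of $D$. Choose a symmetric first integral $\beta$, supported in the interior of $\mathcal A_\eta$, with $\beta=1$ on $\operatorname{supp}\nabla\omega_\eta$. We take it independent of $\eta$ on $\mathcal A$ and a fixed function of $\psi/\eta$ in the collar. Set
$$\sigma=-2Q\,\frac{\langle\nabla\omega_\eta\cdot\nabla\psi\rangle}{\langle Q^2\rangle},\qquad a=\beta\,(1+\|\sigma\|_\infty+\sigma)^{1/2},$$
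$$R=-\nabla^\perp\omega_\eta+\operatorname{div}(a^2Y\otimes Y).$$
The function $a^2-\sigma$ is a first integral. Thus (5.1) and (5.3) give $\langle R\cdot Y\rangle=0$.

Let $\pi$ solve $Y\cdot\nabla\pi=R\cdot Y$ with $\langle\pi\rangle=0$ on each streamline of $\mathcal A_\eta$. It is smooth, symmetric, and supported in the interior of $\mathcal A_\eta$. Since $R-\nabla\pi$ is orthogonal to $Y$, we have $R=\nabla\pi+h\nabla\psi$ with a symmetric $h\in C_c^\infty(D)$. As $\int_D\omega=0$,
$$\tau=\int x^\perp\cdot R=2\int_D\omega_\eta=O(\sqrt\eta).$$

In the collar, $\sqrt{2\psi}$ and the boundary arclength are smooth coordinates up to $\partial D$. In these coordinates $Y\cdot\nabla$ is the tangential derivative multiplied by $\sqrt{2\psi}$ and by a smooth nonvanishing factor. Together with (5.3), this gives $\|a\|_{C^4}+\|h\|_{C^1}\le C\eta^{-M}$.

*Step 3. Concentration.* Extend $g$ with period one and apply Proposition 4.2 with
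$$A=\sqrt2\,a|Y|^2g(N\psi).$$
Since $\Delta Y=\nabla^\perp(\omega1_D)$ in the plane,
$$\mathcal M=-\nabla^\perp(\omega1_D-\omega_\eta)+\big(g^2(N\psi)-1\big)\operatorname{div}(a^2Y\otimes Y)+\nabla\pi.$$
The first term is the divergence of a bounded tensor supported on a set of measure at most $C\sqrt\eta$. The function $g^2-1$ has a primitive bounded by one, so (4.1) bounds the second term by $C\eta^{-M}/N$.

Finally, $|E|\le C\eta^{-M}|g(N\psi)|1_{\mathcal A_\eta}$. The coarea formula gives, for all $t>0$,
$$|\{x\in\mathcal A_\eta:|g(N\psi(x))|>t\}|\le C\eta^{-1/2}\,|\{|g|>t\}\cap(0,1)|.$$
Multiplying a distribution function by $\Lambda\ge1$ increases a rearrangement invariant norm by a factor of at most $\Lambda$; see [3]. Hence $\|E\|_X\le C\eta^{-M}\|g\|_X$, and (5.2) follows. □

*Proof of Theorem 1.1, part 1.* Take $X=L^q$, and fix $g_1\in C_c^\infty(0,1)$ with $\|g_1\|_2=1$. For $0<\delta<1$, let $g=\delta^{-1/2}g_1(\cdot/\delta)$. Then $\|g\|_q\le C\delta^{(2-q)/4}$ and $\|g\|_{C^4}\le C\delta^{-5}$. With $M$ from Proposition 5.1, choose
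$$N=\eta^{-M-1},\qquad\delta=N^{-4/(2-q)},\qquad n=\eta^{-M'/(2-q)}.$$
If the absolute constant $M'$ is large enough, then $\epsilon\le C\eta$ and
$$[\mathcal R_n(y)]_{L^q}\le C\eta^{1/4}=Cn^{-(2-q)/(4M')}.$$
Let $\eta\to0$. Lemma 4.1 gives test solutions whose velocities have $L^1$ and $L^\infty$ norms comparable to $n^2$. Their forces have $W^{-1,q}$ norm at most $Cn^{2-(2-q)/(4M')}$. □

### 5.2. Concentration in the state

Now let $q\ge2$ satisfy $L^q\subset X$, and take $m=\lceil q\rceil+1\le2q$.

**PROPOSITION 5.2.** *There are $t_0\in(0,1)$ and $C$ with the following property. Let $g\in C_c^\infty(0,t_0)$ satisfy $0\le g(t)\le t^{-1/2}$ and $\|g\|_2\le1$. Then there are $A\ge0$ and $h$, admissible in Proposition 4.2, such that*
$$[\mathcal M]_X+\|E\|_X+|\tau|\le C,\qquad \|g\|_Z\le C\|A\|_Z,\qquad\|g\|_2\le C\|A\|_2. \tag{5.4}$$
*If $\operatorname{supp}g\subset[\delta/2,\delta]$, then $|\operatorname{supp}A|\le C\delta$, and one can take $K=C\delta^{-mM}(1+\|g\|_{C^4})^2$.*

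*Proof.* With $W$ from Theorem 3.1, put $\varphi=-\operatorname{Re}W$ and $\rho=\operatorname{Im}W$. For small $r_0$, the pair $(\varphi,\rho)$ maps each of $m$ symmetric regions near the origin diffeomorphically onto $(-r_0,r_0)\times(0,r_0)$. In these regions,
$$Y=\nabla\varphi,\quad Y\cdot\nabla=|Y|^2\partial_\varphi,\quad dx=|Y|^{-2}d\varphi\,d\rho,\quad |Y|^2\asymp(\varphi^2+\rho^2)^{1-1/m}.$$
Since $m\ge3$,
$$\int_{-r_0}^{r_0}|Y|^{-2}d\varphi\asymp\int_{-r_0/2}^{r_0/2}|Y|^{-2}d\varphi\asymp\rho^{2/m-1}. \tag{5.5}$$

Let $t_0=(r_0/2)^{2/m}$. Fix $\zeta\in C_c^\infty(-r_0,r_0)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-r_0/2,r_0/2]$. Define
$$A=g(\rho^{2/m})e^{-\varphi}\zeta(\varphi),\qquad\text{so that}\qquad E=A+\partial_\varphi A=g(\rho^{2/m})e^{-\varphi}\zeta'(\varphi).$$
By (5.5), the area between two streamlines is comparable to the increment of $\rho^{2/m}$. This gives $\|A\|_2\asymp\|g\|_2$, $\|g\|_Z\le C\|A\|_Z$, and the bound on $|\operatorname{supp}A|$. On the support of $E$ the speed is bounded below, so
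$$\|E\|_m^m\le C\int g(t)^m\,t^{m/2-1}dt\le C\int g(t)^2dt\le C.$$
Thus $\|E\|_X+\|E\|_2\le C$.

Put $R=\frac12\operatorname{div}(A^2|Y|^{-4}Y\otimes Y)$. By (5.1) and an integration by parts,
$$I(\rho):=\int\frac{R\cdot Y}{|Y|^2}\,d\varphi=\frac14\int A^2\,\partial_\varphi|Y|^{-2}\,d\varphi=\frac12\int\frac{A(A-E)}{|Y|^2}\,d\varphi.$$
Consequently
$$\int|I|\,d\rho\le\|A\|_2\big(\|A\|_2+\|E\|_2\big)\le C.$$

Fix $\zeta_1\in C_c^\infty(r_0/2,r_0)$ with integral one, and let $f_1=I(\rho)\zeta_1(\varphi)Y$. Then $\|f_1\|_1\le C$. We also have $[f_1]_X\le C$. This follows from (4.1), applied to a primitive of $I$ and the fixed field $U=\zeta(\rho)\zeta_1(\varphi)Y$.

The function
$$\pi=\int_{-r_0}^{\varphi}|Y|^{-2}(R-f_1)\cdot Y\,d\varphi$$
has compact support in the $m$ regions. As before, $R-f_1=\nabla\pi+h\nabla\psi$ with a symmetric $h\in C_c^\infty(D)$. Therefore
$$\mathcal M=-\Delta Y+f_1+\nabla\pi,\qquad\tau=-\int x^\perp\cdot f_1.$$
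Since $\nabla Y$ is bounded, (5.4) follows.

If $\operatorname{supp}g\subset[\delta/2,\delta]$, then $\rho$ and $|Y|$ are at least $c\delta^{m/2}$ on the supports of $A$ and $h$. Derivatives of order $j$ of $|Y|^{\pm2}$ with respect to $(\varphi,\rho)$ are bounded by $C\rho^{-2-j}$. The formulas for $A$ and $h$ now give the stated value of $K$. □

*Proof of Theorem 1.1, part 2.* Take $X=L^q$. Fix a nonzero $g_1\in C_c^\infty(1/2,1)$ with $0\le g_1\le1$, and apply Proposition 5.2 to $g=\delta^{-1/2}g_1(\cdot/\delta)$.

Choose $n=\delta^{-mM'}$, with an absolute $M'$ so large that the errors $K^M/n$ tend to zero with $\delta$. The field $y$ of Proposition 4.2 satisfies $[\mathcal R_n(y)]_{L^q}\le C$. One integration by parts gives
$$\int A^2\cos^2n\psi=\tfrac12\int A^2+O(K^M/n)\ge c.$$
Since $|\operatorname{supp}A|\le C\delta$, Hölder's inequality and (4.3) imply, for small $\delta$,
$$\|\nabla y\|_p\ge c\,\delta^{1/p-1/2}=c\,n^{(p-2)/(2pmM')}.$$
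Recall that $m\le2q$. Lemma 4.1 gives test solutions with
$$\|f_k\|_{W^{-1,q}}\le Cn^2,\qquad\|\nabla y_k\|_p\ge c\,n^{2+(p-2)/(4pqM')}.$$
This proves part 2. The last assertion of the theorem follows from parts 1 and 2 and the energy inequality. □

*Proof of Theorem 1.2.* If $X\subset L^2\subset Z$, the estimate follows from $\nu\|\nabla y\|_2\le\|S\|_2$. For the converse we use a simple approximation. On any interval $(0,t_0)$, a nonincreasing $g_0\ge0$ is the almost everywhere limit of functions $g_k\in C_c^\infty(0,t_0)$ with $0\le g_k\le g_0$. These are obtained by one-sided mollification and cutoff.

*Case I. $X\not\subset L^2$.* Take a nonincreasing $g_0\ge0$ in $X\setminus L^2$. Then $\|g_k\|_X/\|g_k\|_2\to0$. Since $g_0$ is unbounded, $\|1_{(0,t)}\|_X\le\|g_0\|_X/g_0(t)\to0$ as $t\to0$.

In Proposition 5.1, choose first $\eta$, then $g=g_k/\|g_k\|_2$ and $N$, and finally $n$. This makes both $[\mathcal R_n(y)]_X$ and $\|y-Y\|_\infty$ arbitrarily small. Since $\|\nabla y\|_Z\ge c\|y\|_1$, Lemma 4.1 contradicts the estimate.

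*Case II. $L^2\not\subset Z$.* Take a nonincreasing $g_0\ge0$ with $\|g_0\|_2=1$ and $g_0\notin Z$. Then $g_0(t)\le t^{-1/2}$ and $g_01_{(0,t_0)}\notin Z$. Proposition 5.2 applies to every $g_k$, and $\|g_k\|_Z\to\infty$ by the Fatou property.

For fixed $k$ and $n\to\infty$, we have $|A\cos n\psi|\ge A\cos^2n\psi$, and the right-hand side converges weakly* in $L^\infty$ to $A/2$. The norm of $Z$ is a supremum of integrals against integrable functions [3], so it is lower semicontinuous for this convergence. Hence (4.2), (4.3), and (5.4) give
$$\limsup_{n\to\infty}\,[\mathcal R_n(y)]_X\le C,\qquad\liminf_{n\to\infty}\|\nabla y\|_Z\ge c\|g_k\|_Z-C,$$
with constants independent of $k$. Lemma 4.1 and the Fatou property again contradict the estimate. □

*Remark 5.3.* The hypothesis of Theorem 1.2 excludes $X=L^\infty$, and we leave that case open. The theorem does cover $X=L^{2,\infty}$, which contains a stress for every finite measure. A linear bound in terms of the total variation of the force therefore cannot be derived through this embedding alone. Our examples do not decide whether such a bound holds.
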